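\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\HH}{\mathcal H}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\hh}{\widehat h}
\newcommand{\op}{\mathrm{op}}
\newcommand{\oP}{o_{\mathbb P}}
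\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\tlab}{\widehat\theta_{\rm lab}}
\newcommand{\tsan}{\widehat\theta_{\rm san}}
\allowdisplaybreaks

\title{Sharp growth conditions for score-aware nonparametric\\ prediction-powered inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score-aware nonparametric estimator of Lu, He and Li uses external predictions to improve inference on generalized linear model coefficients. It fits a spline of dimension $K$ to an estimated index, without sample splitting, and is known to be asymptotically normal when $K^5/n\to0$, where $n$ is the number of labels.
We determine how large $K$ can be. Under the original assumptions, $K^3/n\to0$ is sufficient. This is sharp, since the limit can be non-normal whenever $K^3/n$ tends to a positive constant.
For bounded covariates and a regularly distributed index, we obtain an expansion valid for every diverging $K=o(n/\log n)$. It contains an explicit bias of order $K/n$. When the bias coefficient is nonzero, the centred normal limit holds if and only if $K^2/n\to0$.
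A closed-form correction removes the bias throughout this range. When the conditional mean is a Lipschitz function of the index, no correction is needed and the original estimator is efficient for every diverging $K=o(n/\log n)$. Beyond a constant multiple of $n/\log n$, its defining equations no longer determine it.
\end{abstract}

\section{Introduction}

Prediction-powered inference combines a small labelled sample with predicted outcomes for unlabelled units, and remains valid when the predictions are wrong \citep{ppi}. Its efficiency depends on how well the conditional mean of the outcome, given the prediction and the covariates, can be learned from the labels \citep{ji,xu}. For generalized linear models (GLMs), \citet{lu} reduce this task to one dimension. Their score-aware nonparametric (SAN) estimator forms a scalar index from an augmented GLM and then fits $K$ spline functions of that index. Their main theorem states that, if $K^5/n\to0$, the estimator is asymptotically normal with a covariance trace at most that of the labelled-only estimator.

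The growth condition matters because the same $n$ labels determine the index, the spline coefficients and the final correction. Cross-fitting avoids this reuse by changing the estimator, and then mean-square convergence of the learned function is enough \citep{ji}; see \citet{cc} for sample splitting combined with dimension reduction. Without splitting, the closest results concern regressors that do not depend on the outcomes. In semi-supervised estimation, \citet{zbc} and \citet{xu} work with $o(n^{1/2})$ such regressors, and \citet{vdl} treat isotonic calibration of a fixed score. Fitted series generally produce an own-observation bias of order $K/n$ \citep{nr}, which \citet{cjm} remove by the jackknife when $K=O(n^{1/2})$. For randomized experiments with fixed covariates, bias corrections reach dimensions of about $n^{2/3}$ \citep{ld} and $n^{3/4}$ \citep{cmo}, and of order $n$ if the Gram matrix is pooled over all units \citep{lyw}. These results do not cover the SAN estimator, whose entire basis moves with the estimated index. When $K\gg n^{1/2}$, the estimation error can carry an observation across many knots, so the basis cannot be linearized in the index parameter.

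We identify three thresholds for the SAN estimator and show that each is sharp. First, under the assumptions of \citet{lu}, their conclusions hold when $K^3/n\to0$. A distribution satisfying the same assumptions has non-normal limits when $K^3/n$ tends to any positive constant. Second, for a regularly distributed index, we derive an expansion for all diverging $K=o(n/\log n)$ and compute its bias. The threshold becomes $n^{1/2}$ whenever the bias coefficient is nonzero. Third, when the dimension reduction is sufficient, the unmodified estimator attains the efficiency bound for all diverging $K=o(n/\log n)$. It ceases to be well defined at a constant multiple of $n/\log n$. The second and third results require conditions beyond those of \citet{lu}, and the first shows that some additional condition is unavoidable.

In what follows, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ is the operator norm. For a function $\xi$ of one observation, $\|\xi\|_2^2=\E\|\xi\|^2$ and $\|\xi\|_\infty=\sup\|\xi\|$. When $\xi$ is estimated, $\E$ integrates over a new observation. Positive constants $c$ and $C$ do not depend on $(n,N,K)$ and may vary between appearances.

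\section{Prediction-powered inference for GLM coefficients}

\subsection{Data and target parameter}

Let $Y$ be the outcome, $f$ an external prediction, and $\Xt=(1,X^\top)^\top\in\mathbb R^p$ the covariate vector, with $p$ fixed. The working GLM has canonical link and cumulant function $A$, and may be misspecified. Put $\mu_\theta=A'(\Xt^\top\theta)$. The target $\theta^*$ is the unique root of $\E\{\Xt(Y-\mu_\theta)\}=0$ and is interior to the convex parameter space.

\begin{assumption}\label{a:sampling}
The data are $n$ independent copies of $(Y,f,X)$ and, independently, $N$ independent copies of $(f,X)$. As $n\to\infty$, $\rho_n=n/(n+N)\to\rho\in[0,1)$.
\end{assumption}

Let $\EE_n$ and $\EE_N$ denote averages over the two samples. The labelled-only estimator $\tlab$ solves $\EE_n\{\Xt(Y-\mu_\theta)\}=0$. Define
\[
\mu=\mu_{\theta^*},\qquad J=\E\{A''(\Xt^\top\theta^*)\Xt\Xt^\top\},\qquad V=J^{-1}\Xt,\qquad \varphi=V(Y-\mu).
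\]
Then $\varphi$ is the influence function of $\tlab$, whose asymptotic covariance is $\Sigma_{\rm lab}=\Cov(\varphi)$. The labelled-sample plug-in versions at $\tlab$ are written $\widehat\mu$, $\widehat J$, $\widehat V$ and $\widehat\varphi$.

\subsection{Predicted scores and the efficiency bound}

For a square-integrable $\mathbb R^p$-valued function $h$ of $(f,X)$, the estimator $\tlab+(1-\rho_n)(\EE_N-\EE_n)h$ has asymptotic covariance
\begin{equation}\label{eq:Sigma}
\Sigma(h)=\rho\,\Sigma_{\rm lab}+(1-\rho)\Cov(\varphi-h).
\end{equation}
In the normalization of \citet{lu}, the corresponding predicted score is $(1-\rho)Jh$. The choice $h^{\rm opt}=\E(\varphi\mid f,X)$ gives the semiparametric efficiency bound \citep{ji,xu}.

\section{The score-aware nonparametric estimator}

\subsection{The index and the predicted-score class}

Let $\Qt=\{1,\tau(f),X^\top\}^\top$, where $\tau$ is a fixed one-to-one transformation. Let $\gamma^*$ be the unique root of $\E[\Qt\{Y-A'(\Qt^\top\gamma)\}]=0$, and let $\widehat\gamma$ be its labelled-sample counterpart. For a fixed interval $[s_-,s_+]$, define
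\[
S_\gamma=\min[s_+,\max\{s_-,A'(\Qt^\top\gamma)\}],\qquad S=S_{\gamma^*},\qquad \widehat S=S_{\widehat\gamma}.
\]
Let $b=(b_1,\ldots,b_K)^\top$ be the B-spline basis of fixed degree $r\ge1$ on $[s_-,s_+]$. The knots are deterministic, the interior ones are simple, and the boundary ones have multiplicity $r+1$. The ratio of the longest to the shortest knot interval is bounded.

\begin{remark}
\citet{lu} take $r\ge2$ and assume that $A'(\Qt^\top\gamma)\in[s_-,s_+]$ for all $\gamma$ near $\gamma^*$, so truncation is inactive in their setting. It is useful when $K$ grows. In linear regression, for example, perturbing the intercept shows that their assumption keeps $S$ away from $s_+$, and $b_K(S)$ then vanishes for large $K$.
\end{remark}

Consider the closed subspaces of $L^2$
\begin{align*}
\HH_K&=\bigl\{\alpha+V\{a\mu+\beta^\top b(S)\}:\ \alpha\in\mathbb R^p,\ a\in\mathbb R,\ \beta\in\mathbb R^K\bigr\},\\
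\HH_\infty&=\bigl\{\alpha+V\{a\mu+g(S)\}:\ \alpha\in\mathbb R^p,\ a\in\mathbb R,\ \|Vg(S)\|_2<\infty\bigr\}.
\end{align*}
Let $h_K$ and $h_\infty$ be the orthogonal projections of $\varphi$ onto them. These functions minimize $\tr\Sigma(h)$ over their respective spaces. Thus $(1-\rho)Jh_K$ is the centred oracle score of \citet{lu}.

\subsection{Estimation and inference}

Let $\widehat B=[I_p,\ \widehat V\widehat\mu,\ \widehat Vb(\widehat S)^\top]$, and let $\hh$ minimize $\EE_n\|\widehat\varphi-h\|^2$ over linear combinations $h$ of the columns of $\widehat B$. The SAN estimator and its covariance estimator are
\begin{align}
\tsan&=\tlab+(1-\rho_n)(\EE_N-\EE_n)\hh,\label{eq:san}\\
\widehat\Sigma&=\frac{n}{n-2p-K-2}\Bigl[\widehat{\Cov}_n\{\widehat\varphi-(1-\rho_n)\hh\}+\frac nN\widehat{\Cov}_N\{(1-\rho_n)\hh\}\Bigr],\notag
\end{align}
where $\widehat{\Cov}_m$ is an empirical covariance. Eliminating the first $p$ coefficients gives the centred normal equations of \citet{lu}, so these are exactly their estimators.

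The bias of $\tsan$ will be expressed through
\begin{equation}\label{eq:R}
\widehat R=\frac1n\sum_{i=1}^nP_i(I_p-P_i)^{-1}(\widehat\varphi_i-\hh_i),\qquad
P_i=\widehat B_i\Bigl(\sum_{j=1}^n\widehat B_j^\top\widehat B_j\Bigr)^{-1}\widehat B_i^\top .
\end{equation}
Adding $(1-\rho_n)\widehat R$ to \eqref{eq:san} replaces each labelled fitted value by its leave-one-out version. This is the device of \citet{wg} and \citet{cmo}. Here it acts only on the last regression, and $\widehat\gamma$, $\tlab$ and $\widehat J$ are not refitted.

\section{Theoretical properties}

\subsection{Asymptotic normality and the cube-root threshold}

We begin with conditions implied by Assumption 2(i)--(iv) of \citet{lu}.

\begin{assumption}\label{a:glm}
(i) The matrix $J$ is nonsingular and $\widehat\gamma-\gamma^*=\OP(n^{-1/2})$.

(ii) There is a random variable $D\ge1$ with $\E\{\|\Xt\|^4(Y^4+D^4)\}<\infty$ such that, on fixed neighbourhoods of $\theta^*$ and $\gamma^*$, $\mu_\theta$ is twice continuously differentiable and
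\[
|\mu_\theta|+\|\partial_\theta\mu_\theta\|+\|\partial_\theta^2\mu_\theta\|\le D,\qquad |S_\gamma-S_{\gamma'}|\le D\|\gamma-\gamma'\|.
\]
\end{assumption}

\begin{assumption}\label{a:eig}
For all $(a,\beta)$, $\tr\Cov[V\{a\mu+\beta^\top b(S)\}]\ge c(a^2+\|\beta\|^2)/K$.
\end{assumption}

Assumption~\ref{a:eig} is their eigenvalue condition, written as a quadratic form.

\begin{theorem}\label{t:cube}
Let Assumptions~\ref{a:sampling}--\ref{a:eig} hold and let $K^3/n\to0$. Suppose that $h_K$ has a limit $h^\circ$ in $L^2$. This is automatic, with $h^\circ=h_\infty$, if $K\to\infty$. Then

(i) $\sqrt n(\tsan-\theta^*)\rightsquigarrow\mathcal N\{0,\Sigma(h^\circ)\}$;

(ii) $\tr\Sigma(h^\circ)=\tr\Sigma_{\rm lab}-(1-\rho)\|h^\circ\|_2^2$;

(iii) $\widehat\Sigma\to\Sigma(h^\circ)$ in probability.
\end{theorem}

Theorem~\ref{t:cube} contains Theorem 1 and Corollary 1 of \citet{lu}, with $K^5/n\to0$ replaced by $K^3/n\to0$. In particular, the Wald interval for $v^\top\theta^*$ has nominal limiting coverage whenever $v^\top\Sigma(h^\circ)v>0$. If columns of the basis are deleted, as in their Remark 1, the same proof gives (i)--(iii) whenever the resulting $h_K$ converges. The next result shows that the exponent cannot be lowered again.

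\begin{proposition}\label{p:cube}
Take the distribution in Example~\ref{e:atom} below, with equally spaced knots and any $r\ge2$. It satisfies every assumption of Theorem 1 of \citet{lu} other than the growth condition. If $K^3/n\to\kappa\in(0,\infty)$, then the intercept coordinate of $\sqrt n(\tsan-\theta^*)$ is tight, and none of its subsequential limits is normal.
\end{proposition}

In this example the index has an atom, which the error in $\widehat\gamma$ splits into two points at distance of order $n^{-1/2}$. A spline with unit $L^2$ norm can have slope of order $K^{3/2}$. It can therefore separate the two points once $K^3\asymp n$, and the limiting variance becomes random.

\subsection{Case of a regularly distributed index}

We next exclude such atoms and allow much larger bases.

\begin{assumption}\label{a:reg}
(i) We have $p\ge2$, and $\mu$ is not almost surely a function of $S$. The variables $X$ and $\E(Y^2\mid f,X)$ are bounded. So are $\mu_\theta$ and $\partial_\theta\mu_\theta$, uniformly for $\theta$ near $\theta^*$.

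(ii) For large $n$, $c|I|\le\PP(S_\gamma\in I)\le C|I|$ whenever $\|\gamma-\gamma^*\|\le n^{-1/2}\log n$ and $I\subset(s_-,s_+)$ is an interval of length $|I|\ge1/n$.

(iii) There is $\nu\in(0,1]$ with the following property. Let $\xi$ be a monomial in $X$ of degree at most three, multiplied by $1$, $\mu$ or $Y$. Then $s\mapsto\E(\xi\mid S=s)$ is $\nu$-H\"older on $(s_-,s_+)$, and $\|\E(\xi\mid S_\gamma)-\E(\xi\mid S)\|_2\le C\|\gamma-\gamma^*\|^\nu$ for $\gamma$ near $\gamma^*$.
\end{assumption}

The bounds on $\mu_\theta$ in (i) follow from boundedness of $X$ in linear, logistic and Poisson regression. Neither $Y$ nor $\tau(f)$ has to be bounded. Condition (ii) holds if the index density on $(s_-,s_+)$ is bounded above and below uniformly near $\gamma^*$. At $\gamma^*$, this is the setting that \citet{lu} use to motivate their eigenvalue condition. Condition (iii) permits an arbitrarily small H\"older exponent. Assumption~\ref{a:eig} is a consequence of these conditions and need not be imposed.

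Let $s_k$ be the average of the $r$ middle knots of $b_k$, so that $s_1=s_-$ and $s_K=s_+$. Define the bounded function $\zeta$ and its average by
\begin{equation}\label{eq:zeta}
\zeta(s)=\frac{\E\{VV^\top(\varphi-h_\infty)\mid S=s\}}{\E(\|V\|^2\mid S=s)},\qquad
\bar\zeta_K=\frac1K\sum_{k=1}^K\zeta(s_k).
\end{equation}
For equally spaced knots, $\bar\zeta_K$ converges to the mean value of $\zeta$ over $[s_-,s_+]$.

\begin{theorem}\label{t:exp}
Let Assumptions~\ref{a:sampling}, \ref{a:glm} and \ref{a:reg} hold, with $K\to\infty$ and $K\log n/n\to0$. Then $\tsan$ and $\widehat R$ are well defined with probability tending to one, and

(i) $\sqrt n\{\tsan+(1-\rho_n)\widehat R-\theta^*\}\rightsquigarrow\mathcal N\{0,\Sigma(h_\infty)\}$;

(ii) $\widehat R=(K/n)\{\bar\zeta_K+\oP(1)\}$;

(iii) $\widehat\Sigma\to\Sigma(h_\infty)$ in probability.
\end{theorem}

The trace identity in Theorem~\ref{t:cube}(ii) holds for $h_\infty$ because it is a projection. Hence the corrected estimator in (i) retains valid Wald inference and the trace guarantee over the whole range, even if the dimension reduction is insufficient. For the uncorrected estimator, (i) and (ii) give an exact threshold.

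\begin{corollary}\label{c:sqrt}
Under the conditions of Theorem~\ref{t:exp}, the conclusions of Theorem~\ref{t:cube} hold if $K^2/n\to0$. Suppose further that $\bar\zeta_K\to\bar\zeta$.

(i) If $K/\sqrt n\to\kappa<\infty$, then $\sqrt n(\tsan-\theta^*)\rightsquigarrow\mathcal N\{-(1-\rho)\kappa\bar\zeta,\Sigma(h_\infty)\}$.

(ii) If $K/\sqrt n\to\infty$, then $(n/K)(\tsan-\theta^*)\to-(1-\rho)\bar\zeta$ in probability. The coverage of the Wald interval for $v^\top\theta^*$ tends to zero whenever $v^\top\bar\zeta\ne0$.

Consequently, if $\bar\zeta\ne0$, conclusion (i) of Theorem~\ref{t:cube} holds if and only if $K^2/n\to0$.
\end{corollary}

\subsection{Case of sufficient dimension reduction}

If the index is sufficient for the conditional mean, then $\zeta=0$. Theorem~\ref{t:exp}(ii) alone would still leave a bias of order $o(K/n)$. The following theorem shows that the entire bias is negligible.

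\begin{theorem}\label{t:suff}
Let Assumptions~\ref{a:sampling}, \ref{a:glm} and \ref{a:reg} hold, and let $\E(Y\mid f,X)=g_0(S)$ for a Lipschitz function $g_0$. If $K\to\infty$ and $K\log n/n\to0$, then
\[
\sqrt n(\tsan-\theta^*)\rightsquigarrow\mathcal N\{0,\Sigma(h^{\rm opt})\},
\]
and $\widehat\Sigma\to\Sigma(h^{\rm opt})$ in probability.
\end{theorem}

The logarithmic factor in Theorems~\ref{t:exp} and \ref{t:suff} cannot be removed.

\begin{proposition}\label{p:log}
Let Assumptions~\ref{a:sampling}, \ref{a:glm} and \ref{a:reg} hold. There is a constant $C_0$ with the following property. If $K\ge C_0n/\log n$ and $K=o(n)$, then, with probability tending to one, the values of \eqref{eq:san} over the least squares solutions $\hh$ form an unbounded set.
\end{proposition}

\section{Examples}

Both examples use logistic regression with $\tau=\logit$ and $[s_-,s_+]=[0,1]$, so no truncation occurs. The outcome is binary, and the single covariate $X$ is uniform on $\{-1,1\}$. In both, the prediction is calibrated and $S=f$.

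\begin{example}\label{e:atom}
Given $X=x$, let $f=1/2$ with probability $1/2$. Otherwise let $f$ have density $p_x(s)=1+x(s-1/2)$ on $(0,1)$. With $\II=1\{f=1/2\}$, let
\[
\E(Y\mid f,X)=f+\frac X{12}\Bigl\{\II-(1-\II)\frac{6f(1-f)}{p_X(f)}\Bigr\}.
\]
\end{example}

\begin{example}\label{e:bias}
Given $X=x$, let $f$ have density $p_x(s)=p_0(s)+x(s-1/2)/2$ on $(0,1)$, where $p_0(s)=1+\cos(2\pi s)/4$. Put $q(s)=s(1-s)\{1/p_0(s)-c_0\}$, with $c_0$ chosen so that $\int_0^1q=0$. For $|\vartheta|\le1/2$, let
\[
\E(Y\mid f,X)=f+\vartheta Xq(f)/p_X(f).
\]
\end{example}

In each case $p_x\ge1/2$, and the stated mean differs from $f$ by at most $f(1-f)$. It is therefore a probability.

\begin{proposition}\label{p:bias}
Example~\ref{e:bias} satisfies Assumptions~\ref{a:glm} and \ref{a:reg}. If $\vartheta=0$, then $\E(Y\mid f,X)=S$. If $\vartheta\ne0$ and the knots are equally spaced, then $\bar\zeta_K$ has a nonzero limit.
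\end{proposition}

Within this one family, the threshold for the SAN estimator is thus $n/\log n$ at $\vartheta=0$ and $n^{1/2}$ at every other value of $\vartheta$.

\section*{Supplementary material}

All proofs and technical lemmas appear after the references.

\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et al.(2023)]{ppi} Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. \emph{Science} 382, 669--674.
\bibitem[Bousquet(2002)]{bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.
\bibitem[Cattaneo et al.(2019)]{cjm} Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86, 1095--1122.
\bibitem[Chakrabortty and Cai(2018)]{cc} Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Ann. Statist.} 46, 1541--1572.
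\bibitem[Chiang et al.(2023)]{cmo} Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.
\bibitem[Combes(2015)]{combes} Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.
\bibitem[de Boor(2001)]{deboor} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\bibitem[Demko et al.(1984)]{dms} Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\bibitem[Freedman(1975)]{freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem[Huang(2003)]{huang} Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31, 1600--1635.
\bibitem[Ji et al.(2025)]{ji} Ji, W., Lei, L. and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
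\bibitem[Lei and Ding(2021)]{ld} Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\bibitem[Lu et al.(2026)]{lu} Lu, X., He, X. and Li, B. (2026). Score-aware nonparametric adaptation of prediction-powered inference. arXiv:2611.31138.
\bibitem[Lu et al.(2023)]{lyw} Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\bibitem[Newey and Robins(2018)]{nr} Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem[Tropp(2012)]{tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
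\bibitem[van der Laan and van der Laan(2026)]{vdl} van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wu and Gagnon-Bartsch(2018)]{wg} Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. \emph{Eval. Rev.} 42, 458--488.
\bibitem[Xu et al.(2025)]{xu} Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
\bibitem[Zhang et al.(2019)]{zbc} Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: General theory and estimation of means. \emph{Ann. Statist.} 47, 2538--2566.
\end{thebibliography}

\clearpage
\section*{Supplementary material}
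\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{s:prelim} collects notation and standard results. Section~\ref{s:proofs} proves the results of the paper in order and ends with the proofs of the technical lemmas.

\section{Notation and standard results}\label{s:prelim}

\subsection{Perturbed designs and a common reduction}

Let $\eta=(\theta,\gamma,\Lambda)$, where $\Lambda$ is a $p\times p$ matrix. Put $\eta^*=(\theta^*,\gamma^*,J^{-1})$ and $\widehat\eta=(\tlab,\widehat\gamma,\widehat J^{-1})$. Define
\[
V_\eta=\Lambda\Xt,\qquad\varphi_\eta=V_\eta(Y-\mu_\theta),\qquad B_\eta=[I_p,\ V_\eta\mu_\theta,\ V_\eta b(S_\gamma)^\top].
\]
Let $\HH_\eta$ be the span of the columns of $B_\eta$, let $\Pi_\eta$ be the $L^2$ projection onto it, and put $h_\eta=\Pi_\eta\varphi_\eta$. For $m\in\{n,N\}$, write $\|\xi\|_m^2=\EE_m\|\xi\|^2$ and $\GG_m=\sqrt n(\EE_m-\E)$. Note that $n/N$ is bounded.

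Step 1 in the proof of Theorem 1 of \citet{lu} uses only nonsingularity of $J$ and the moment and smoothness conditions on $\mu_\theta$. It gives
\[
\sqrt n(\tlab-\theta^*)=\GG_n\varphi+\oP(1),\qquad \|\widehat J-J\|+\|\widehat\varphi-\varphi\|_n=\OP(n^{-1/2}).
\]
Therefore $\widehat\eta-\eta^*=\OP(n^{-1/2})$ and
\begin{equation}\label{s:basic}
\sqrt n(\tsan-\theta^*)=\GG_n\varphi+(1-\rho_n)(\GG_N-\GG_n)\hh+\oP(1).
\end{equation}
We may thus fix an arbitrary $M$ and work on the event that $\widehat\eta$ lies in $\mathcal U=\{\eta:\|\eta-\eta^*\|\le Mn^{-1/2}\}$. Constants may depend on $M$, and $n$ is taken large. With $F=\|\Xt\|(|Y|+D)$, we have $\E F^4<\infty$ and, on $\mathcal U$,
\begin{equation}\label{s:env}
\|B_\eta\|+\|\varphi_\eta\|\le CF,\qquad \|B_\eta-B_{\eta'}\|+\|\varphi_\eta-\varphi_{\eta'}\|\le CKF\|\eta-\eta'\|.
\end{equation}

Suppose that $K=o(n)$ and that a fixed square-integrable function $h^\circ$ of $(f,X)$ satisfies
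\begin{equation}\label{s:cons}
\|\hh-h^\circ\|_2+\|\hh-h^\circ\|_n=\oP(1).
\end{equation}
Conditioning on the labelled sample shows that $\GG_N(\hh-h^\circ)$ and $\|\hh-h^\circ\|_N$ are $\oP(1)$. The Cauchy--Schwarz inequality and the law of large numbers then give $\widehat\Sigma\to\Sigma(h^\circ)$ in probability. Moreover, \eqref{s:basic} and the central limit theorem give
\begin{equation}\label{s:red}
\sqrt n(\tsan-\theta^*)+(1-\rho_n)\GG_n(\hh-h^\circ)\rightsquigarrow\mathcal N\{0,\Sigma(h^\circ)\}.
\end{equation}

\subsection{B-splines and concentration inequalities}

(F1) The $b_k$ are nonnegative and sum to one. Each is supported on at most $r+1$ knot intervals, and $b_1(s_-)=b_K(s_+)=1$. Also $\sum_ks_kb_k(s)=s$. The map $b$ is $CK$-Lipschitz, and $b'$ is $CK^2$-Lipschitz if $r\ge2$. For $g=\beta^\top b$, we have $|\beta_k|\le C\sup_{{\rm supp}\,b_k}|g|$ and $\int g^2\asymp\|\beta\|^2/K$ \citep{deboor}.

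(F2) If a symmetric matrix has bandwidth $r$ and spectrum in $[c,C]$, the $(j,k)$ entry of its inverse is at most $C'\lambda^{|j-k|}$ in absolute value. Here $C'$ and $\lambda<1$ depend only on $(r,c,C)$ \citep{dms}.

(F3) Independent centred Euclidean vectors with $\|\xi_i\|\le a_i$ satisfy $\PP(\|\sum\xi_i\|\ge u)\le2\exp\{-u^2/(2\sum a_i^2)\}$ \citep{pinelis}.

(F4) For independent copies of a centred vector with $\|\xi\|\le a$ and $\|\Cov\xi\|_{\op}\le\sigma^2$, with probability at least $1-e^{-u}$ we have $\|\EE_n\xi\|\le C\{\|\xi\|_2n^{-1/2}+\sigma(u/n)^{1/2}+au/n\}$ \citep{bousquet}.

(F5) For independent copies of a centred symmetric $d\times d$ matrix with $\|\xi\|_{\op}\le a$ and $\|\E\xi^2\|_{\op}\le\sigma^2$, with probability at least $1-2de^{-u}$ we have $\|\EE_n\xi\|_{\op}\le C\{\sigma(u/n)^{1/2}+au/n\}$ \citep{tropp}.

(F6) A martingale $\mathcal M$ starting at zero, with increments bounded by $a$, satisfies $\PP(|\mathcal M_n|\ge u,\ \langle\mathcal M\rangle_n\le v)\le2\exp\{-u^2/(2v+2au)\}$ \citep{freedman}. This includes Bernstein's inequality for independent sums.

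\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:cube}}

Write $\eta=\eta^*+t/\sqrt n$ with $\|t\|\le M$, and use $t$ in place of $\eta$ as a subscript. Thus $h_0=h_K$. Let $\widehat t=\sqrt n(\widehat\eta-\eta^*)$ and $\kappa_n=(K^3/n)^{1/2}$.

For $h=\alpha+V\{a\mu+\beta^\top b(S)\}$, Assumption~\ref{a:eig} gives $|a|+\|\beta\|\le C\sqrt K\|h\|_2$. Also $\|\alpha\|\le\|h\|_2+C(|a|+\|\beta\|)$. Hence $\lambda_{\min}(\E B_0^\top B_0)\ge c/K$. As in \citet{lu}, we normalize the design, putting $Z_t=B_t(\E B_0^\top B_0)^{-1/2}$ and $H_t=\E Z_t^\top Z_t$. Then $H_0=I$, and \eqref{s:env} gives
\begin{equation}\label{s:Z}
\|Z_t\|\le C\sqrt KF,\qquad\|Z_t-Z_{t'}\|+\|\varphi_t-\varphi_{t'}\|\le C\kappa_nF\|t-t'\|.
\end{equation}
The following lemma compares $\hh$ with the population projection at the estimated parameter. It is proved in Section~\ref{s:lemmas}.

\begin{lemma}\label{l:local}
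Let Assumptions~\ref{a:sampling}--\ref{a:eig} hold and $\kappa_n=O(1)$. Suppose that, for each $M$,
\begin{equation}\label{s:star}
\liminf_{n}\inf_{\|t\|\le M}\lambda_{\min}(H_t)>0.
\end{equation}
Then $\hh$ is unique with probability tending to one. For $m\in\{n,N\}$ and $0<\delta\le2M$,

(a) $\|\hh-h_{\widehat t}\|_2+\|\hh-h_{\widehat t}\|_n+\|\GG_m(\hh-h_{\widehat t})\|=\oP(1)$;

(b) $\sup_t(\|h_t-h_0\|_2+\|h_t-h_0\|_n)=\OP(\kappa_n)$;

(c) $\E\sup_{\|t-t'\|\le\delta}\|\GG_m(h_t-h_{t'})\|\le C\kappa_n\delta^{1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:cube}]
\textit{Step 1: Convergence of $h_K$.}
Since $\HH_K\subset\HH_\infty$, the function $h_K$ is the projection of $h_\infty$ onto $\HH_K$. Continuous functions are dense in the $L^2$ space of the finite measure $\E(\|V\|^21\{S\in\cdot\})$. If $K\to\infty$, every continuous $g$ is the uniform limit of $\sum_kg(s_k)b_k$. Therefore $\|h_K-h_\infty\|_2\to0$.

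\textit{Step 2: The three conclusions.}
By \eqref{s:Z}, $\|Z_ta\|_2=\{1+O(\kappa_n)\}\|a\|$ uniformly over $t$ and vectors $a$. As $\kappa_n\to0$, condition \eqref{s:star} holds. Parts (a) and (b) of Lemma~\ref{l:local} give \eqref{s:cons}, and hence (iii). Parts (a) and (c) give $\GG_n(\hh-h_K)=\oP(1)$, while $\E\|\GG_n(h_K-h^\circ)\|^2\le\|h_K-h^\circ\|_2^2\to0$. Now \eqref{s:red} proves (i). Finally, $\E h_K=0$ and $\|\varphi-h_K\|_2^2=\|\varphi\|_2^2-\|h_K\|_2^2$. Passing to the limit in \eqref{eq:Sigma} proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{p:cube}}

\begin{proof}
\textit{Step 1: The assumptions.}
Put $W=Y-f$. Direct integration gives
\[
\E(W\mid f)=0,\qquad\E(XW)=0,\qquad\E(X\II W)=1/24,\qquad\E(X\mid f)=f-1/2 .
\]
Hence $\gamma^*=(0,1,0)^\top$, $S=f$, $\mu=1/2+X/24$ and $J=jI_2$ with $j=143/576$. In particular, $\|V\|^2=2/j^2$ is constant. The variable $\logit f$ has moments of all orders. The smoothness and moment conditions of \citet{lu} therefore hold with $D=C\|\Qt\|^2$. By standard theory for convex M-estimators, $\widehat\gamma$ is asymptotically linear with influence function $[\E\{S(1-S)\Qt\Qt^\top\}]^{-1}\Qt W$.

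The vector $VW$ is orthogonal to $\HH_\infty$. Thus $h_K=V(S-\mu)$ for every $K$, and $\Sigma(h_K)$ is positive definite.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ for the inner product and norm of $L^2(0,1)$. Let $\E_0$ refer to the law under which $X$ and $f$ are independent and uniform. For $h=\alpha+V\xi$ with $\xi=a\mu+g(S)$, Bessel's inequality gives
\[
4j^2\E\{(1-\II)\|h\|^2\}\ge2\E_0\xi^2-(\E_0\xi)^2-(\E_0X\xi)^2\ge\E_0\xi^2=\frac{a^2}{576}+\Bigl|g+\frac a2\Bigr|_2^2 .
\]
The triangle inequality then bounds $\alpha$, so that
\begin{equation}\label{s:cont}
\|(1-\II)h\|_2\ge c(\|\alpha\|+|a|+|g|_2).
\end{equation}
With (F1), this verifies Assumption~\ref{a:eig}. It also shows that $\|h\|_2\asymp\|\alpha\|+|a|+|g|_2+|g(1/2)|$.

\textit{Step 2: The perturbed space.}
By the Riesz representation theorem, there are $d_K>0$ and a spline $u$ with $|u|_2=1$ such that $g'(1/2)=d_K\langle g,u\rangle$ for all splines $g$. Symmetry of the knots gives $u(1-s)=-u(s)$. By (F1), $\|u\|_\infty\le C\sqrt K$ and $d_K\le CK^{3/2}$. The sum of $(s_k-1/2)b_k$ over those $k$ with $1/2\in{\rm supp}\,b_k$ has derivative one at $1/2$ and norm $O(K^{-3/2})$. Therefore $d_K\asymp K^{3/2}\asymp\sqrt n$.

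For $\gamma=(\gamma_0,\gamma_1,\gamma_2)^\top$, set $z_0=d_K\gamma_0/4$ and $z=d_K\gamma_2/4$. Both are bounded on $\mathcal U$. Uniformly over splines $g$,
\begin{equation}\label{s:split}
\|g(S_\gamma)-g(S)-\langle g,u\rangle\II(z_0+zX)\|_2=o(1)|g|_2 .
\end{equation}
Indeed, on the atom $S_\gamma=1/2+(\gamma_0+\gamma_2X)/4+O(n^{-1})$, and the Taylor remainder is $O(K^{5/2}/n)|g|_2$. Off the atom, $|S_\gamma-S|\le Cn^{-1/2}=o(1/K)$, because $S_\gamma(1-S_\gamma)\Qt$ is bounded near $\gamma^*$. Thus $|g(S_\gamma)-g(S)|$ is at most $CKn^{-1/2}$ times the largest of a bounded number of neighbouring coefficients. By (F1), its $L^2$ norm there is $O(Kn^{-1/2})|g|_2$.

Hence the element of $\HH_t$ with the same coefficients as $h$ equals
\begin{equation}\label{s:pert}
h+\langle g,u\rangle V\II(z_0+zX)
\end{equation}
up to an $L^2$ error $o(\|h\|_2)$. By \eqref{s:cont}, the norm of \eqref{s:pert} controls $\|\alpha\|+|a|+|g|_2$. Its values on the atom then control $|g(1/2)|$. This proves \eqref{s:star}.

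\textit{Step 3: The perturbed projection.}
Let $\chi=X\II-(12/23)(X-S+1/2)$. Then $\E(\chi\mid S)=0$ and $\E(X\chi)=0$. Also $\E(W\chi)=1/24$ and $\E(X\II\chi)=\E\chi^2>0$. Define
\[
h_t^\dagger=V[S-\mu+\lambda(z)\{u(S)+z\chi\}],\qquad\lambda(z)=\frac{z/24}{1/2+z^2\E\chi^2}.
\]
We claim that $\|h_t-h_t^\dagger\|_2\to0$.

First, the distance from $h_t^\dagger$ to $\HH_t$ tends to zero. The distances of $V$, $VX$ and $VS$ clearly do. So does that of $V\{u(S)+\II(z_0+zX)\}$, by \eqref{s:split}. For $V\II$, apply \eqref{s:split} to the sum of the $b_k$ whose supports contain $1/2$. The function $h_t^\dagger$ is a combination of these five functions with bounded coefficients.

Second, $\varphi-h_t^\dagger=V[W-\lambda(z)\{u(S)+z\chi\}]$. We have $\E u(S)=0$, $\E\{Xu(S)\}=1/(2d_K)\to0$ and $\II u(S)=0$. The inner product of $\varphi-h_t^\dagger$ with \eqref{s:pert} is therefore
\[
2j^{-2}\langle g,u\rangle\{z/24-\lambda(z)(1/2+z^2\E\chi^2)\}+o(\|h\|_2)=o(\|h\|_2).
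\]
By \eqref{s:star}, $\|\Pi_t(\varphi-h_t^\dagger)\|_2\to0$. Since also $\|\varphi_t-\varphi\|_2\to0$, the claim follows.

\textit{Step 4: The limits.}
By Step 3, $\GG_m(h_t-h_t^\dagger)=\oP(1)$ for each $t$. The convergence is uniform in $t$, by Lemma~\ref{l:local}(c) and the Lipschitz dependence of $\lambda(z)$ and $z\lambda(z)$ on $t$. Put $\widehat z=d_K\widehat\gamma_2/4$ and $\mathbb D=(1-\rho_n)(\GG_N-\GG_n)$. By \eqref{s:basic} and Lemma~\ref{l:local}(a), the intercept coordinate of $j\sqrt n(\tsan-\theta^*)$ equals
\[
\GG_n(Y-\mu)+\mathbb D(S-\mu)+\lambda(\widehat z)\{\mathbb Du(S)+\widehat z\,\mathbb D\chi\}+\oP(1).
\]
Every subsequence has a further subsequence along which $d_K/\sqrt n$ and all relevant covariances converge. Since $\|u\|_\infty=o(\sqrt n)$, Lindeberg's theorem gives joint asymptotic normality of $\widehat z$ and the four empirical terms. The limit of $\widehat z$ is nondegenerate.

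The law of the data is invariant under $(Y,f,X)\mapsto(1-Y,1-f,-X)$. Under this map $Y-\mu$, $S-\mu$, $u(S)$ and $\chi$ are odd. The matrix $\E\{S(1-S)\Qt\Qt^\top\}$ has zero off-diagonal entries in its first row. The influence function of $\widehat\gamma_2$ is thus a combination of $W\logit f$ and $WX$, and is even. Hence $\widehat z$ is asymptotically independent of the four terms.

Given that the limit of $\widehat z$ equals $z$, the limit of the display is centred normal. By \eqref{eq:Sigma}, its variance is
\[
\rho\Var(Y-\mu)+(1-\rho)\Bigl\{\E W^2-\frac{z^2/576}{1/2+z^2\E\chi^2}\Bigr\}.
\]
This is strictly decreasing in $|z|$. The limit is a nondegenerate scale mixture of centred normal laws. Its kurtosis exceeds three, so it is not normal.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:exp} and Corollary~\ref{c:sqrt}}

Restrict $(f,X)$ to a set of probability one on which the bounds in Assumption~\ref{a:reg}(i) hold. For $\eta\in\mathcal U$, put $\pi_k=\E b_k(S_\gamma)$. From now on, $Z$ denotes a matrix whose columns form an orthonormal basis of $\HH_\eta$. Call an expectation $\E'$ \emph{regular} if it is either $\E$ or an average over $n$ values of $(f,X)$ with
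\[
\|\E'Z^\top Z-I\|_{\op}\le1/2,\qquad\E'b_k(S_\gamma)\le2\pi_k\quad(k=1,\ldots,K).
\]
The next two lemmas hold under the conditions of Theorem~\ref{t:exp}, uniformly over $\eta\in\mathcal U$. They are proved in Section~\ref{s:lemmas}.

\begin{lemma}\label{l:geom}
(a) For $h=\alpha+V_\eta\{a\mu_\theta+\beta^\top b(S_\gamma)\}$,
\[
\|h\|_2^2\asymp\|\alpha\|^2+a^2+\sum_k\pi_k\beta_k^2 .
\]
Here $\pi_k\ge c/K$ for all $k$, and $\pi_k\le C/K$ for $1<k<K$. In particular, $\|Z\|_\infty\le C\sqrt K$ and Assumption~\ref{a:eig} holds.

(b) If $\E'$ and $\E''$ are regular and $\xi$ is a bounded $\mathbb R^p$-valued function of $(f,X)$, then
$\|Z(\E'Z^\top Z)^{-1}\E''(Z^\top\xi)\|_\infty\le C\|\xi\|_\infty$.
\end{lemma}

\begin{lemma}\label{l:pop}
The functions $h_\infty$ and $\zeta$ are bounded. Moreover, $\|h_\eta-h_\infty\|_2\le CK^{-c}$ and $K^{-1}\E\{ZZ^\top(\varphi_\eta-h_\eta)\}=\bar\zeta_K+o(1)$.
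\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
Let $\varepsilon=Y-\E(Y\mid f,X)$ and $e=\E(\varphi_\eta\mid f,X)-h_\eta$, so that
\[
\varphi_\eta=h_\eta+e+V_\eta\varepsilon .
\]
By Lemma~\ref{l:geom}(b), $h_\eta$ and $e$ are uniformly bounded. Also $\E Z^\top e=0$. Put $r_n^2=(K+\log n)/n$, and note that $r_n^2\log n\to0$.

\textit{Step 1: Reduction to a finite set of parameters.}
Let $\mathcal U_0\subset\mathcal U$ be an $n^{-10}$-net with at most $n^{L-2}$ points, where $L\ge3$ is a constant. For a sequence $x=(x_1,\ldots,x_n)$ of values of $(f,X)$, let $\EE_x$ denote its average and put $H_x=\EE_xZ^\top Z$. For fixed $\eta$, let $\mathcal G$ be the set of $x$ for which $\EE_x$ is regular and
\[
\|H_x-I\|_{\op}\le C(K\log n/n)^{1/2},\qquad\|(\EE_x-\E)Z\|+\|\EE_xZ^\top e\|\le Cr_n .
\]
For $C$ large, $\PP(\mathcal G^c)\le n^{-L}$. To see this, apply (F5) to $Z^\top Z-I$ with $a,\sigma^2\le CK$. Apply (F4) to $Z-\E Z$ and $Z^\top e$ with $a\le C\sqrt K$ and $\sigma\le C$. Finally, (F6) gives $\PP\{\EE_nb_k(S_\gamma)>2\pi_k\}\le2e^{-cn/K}$. We may therefore assume that the labelled design belongs to $\mathcal G$ for every $\eta\in\mathcal U_0$.

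Let $\widetilde\eta$ be a net point nearest to $\widehat\eta$. Lemma~\ref{l:geom}(a) gives $\lambda_{\min}(\EE_nB_{\widetilde\eta}^\top B_{\widetilde\eta})\ge c/K$. By \eqref{s:env}, the Gram matrices at $\widehat\eta$ and $\widetilde\eta$ differ by $\OP(Kn^{-10})$. Both are therefore invertible with probability tending to one, and their inverses differ by $\OP(K^3n^{-10})$. Since $\max_{i\le n}F_i=\OP(n^{1/4})$, replacing $\widehat\eta$ by $\widetilde\eta$ changes $\hh$ by $\OP(n^{-6})$ in both $\|\cdot\|_2$ and $\|\cdot\|_n$. It changes the $P_i$ uniformly by the same order. At $\widetilde\eta$ we have $\|P_i\|\le CK/n$, so $\widehat R$ is well defined and also changes by $\OP(n^{-6})$.

It is thus enough to analyse $\hh$ and $\widehat R$ computed at a fixed $\eta$, with error bounds holding simultaneously over $\mathcal U_0$. All $\oP$ terms in Steps 2--6 are uniform in this sense.

\textit{Step 2: The contribution of $\varepsilon$.}
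For $x\in\mathcal G$ and a response $\xi$, let $\Pi_x\xi=ZH_x^{-1}\EE_x(Z^\top\xi)$ be the fitted function. Define the matrix-valued functions
\begin{align*}
P_x&=ZH_x^{-1}Z^\top/n,&\Psi_x&=(I_p-P_x)^{-1}-I_p,\\
\omega_x&=\{(\E-\EE_x)Z\}H_x^{-1}Z^\top,&\Omega_x&=\EE_x(\Psi_xZ)H_x^{-1}Z^\top,
\end{align*}
and the linear functionals
\[
T_x(\xi)=(\E-\EE_x)\Pi_x\xi=\EE_x(\omega_x\xi),\qquad
R_x(\xi)=\EE_x\{\Psi_x(\xi-\Pi_x\xi)\}=\EE_x\{(\Psi_x-\Omega_x)\xi\}.
\]
Constants belong to $\HH_\eta$, so $\omega_x=(\E Z)H_x^{-1}Z^\top-I_p$. Lemma~\ref{l:geom}, applied row by row, and the definition of $\mathcal G$ give
\begin{equation}\label{s:weights}
\|\omega_x\|_\infty\le C,\qquad\E\|\omega_x\|^2+\EE_x\|\omega_x\|^2\le Cr_n^2,\qquad\|\Psi_x\|_\infty+\|\Omega_x\|_\infty\le CK/n .
\end{equation}
At the labelled design, $\hh-h_\eta=\Pi_x(e+V_\eta\varepsilon)$, and $R_x$ vanishes on $\HH_\eta$. Therefore
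\begin{equation}\label{s:TR}
\sqrt n\widehat R-\GG_n(\hh-h_\eta)=\sqrt n(T_x+R_x)(e+V_\eta\varepsilon).
\end{equation}

We first show that
\begin{equation}\label{s:noise}
\sqrt n\,T_x(V_\eta\varepsilon)=\oP(1),\qquad\sqrt n\,R_x(V_\eta\varepsilon)=\oP(1).
\end{equation}
By \eqref{s:weights}, each coordinate has the form $n^{-1/2}\sum_i w_i\varepsilon_i$. The weights depend only on $(\eta,x)$, are bounded, and have mean square at most $Cr_n^2$. As $\E\varepsilon^4<\infty$, no $|\varepsilon_i|$ exceeds $n^{1/3}$ with probability tending to one. Truncate at this level and recentre conditionally on $x$. Uniformly in $\eta$, recentring costs at most
\[
Cn^{-1/2}\sum_i\E(|\varepsilon_i|1\{|\varepsilon_i|>n^{1/3}\}\mid x_i)=\OP(n^{-1/2}).
\]
The conditional variances of the $\varepsilon_i$ are bounded. By (F6), the remaining sum exceeds a fixed $u>0$ in absolute value with conditional probability at most $2\exp\{-cu^2/(r_n^2+un^{-1/6})\}=o(n^{-L})$. A union bound proves \eqref{s:noise}.

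\textit{Step 3: Stability of the contribution of $e$.}
Put $\delta_x=\Pi_xe$ and $e_x=e-\delta_x$. On $\mathcal G$, both are uniformly bounded and $\|\delta_x\|_2\le Cr_n$. Let $x,y\in\mathcal G$ differ in $d(x,y)$ positions. Since $\EE_xZ^\top e_x=0$,
\begin{equation}\label{s:dxy}
\delta_x-\delta_y=ZH_y^{-1}(\EE_x-\EE_y)(Z^\top e_x),\qquad\|\delta_x-\delta_y\|_\infty\le CKd(x,y)/n .
\end{equation}
It follows that
\begin{equation}\label{s:Txy}
T_x(e)-T_y(e)=(\E-\EE_y)(\delta_x-\delta_y)-(\EE_x-\EE_y)\delta_x=(\EE_x-\EE_y)(\omega_ye_x-\delta_x).
\end{equation}
This has norm at most $Cd(x,y)/n$. Using \eqref{s:dxy} again,
\[
R_x(e)-R_y(e)=(\EE_x-\EE_y)\{(\Psi_x-\Omega_y)e_x\}+\EE_y\{(\Psi_x-\Psi_y)e_x\}.
\]
The first term is at most $CKd(x,y)/n^2$ in norm, by \eqref{s:weights}. For the second, $\|\Psi_x-\Psi_y\|\le C\|P_x-P_y\|$ pointwise. The difference $P_x-P_y$ is a signed sum, over the $2d(x,y)$ removed or inserted points $z$, of the functions
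\[
n^{-2}\{ZH_x^{-1}Z(z)^\top\}\{Z(z)H_y^{-1}Z^\top\}.
\]
Each factor in braces has $\EE_y$-mean square at most $CK$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{s:Rxy}
\|R_x(e)-R_y(e)\|\le CKd(x,y)/n^2 .
\end{equation}

\textit{Step 4: Concentration and centring.}
Let $\Phi(x)$ be one coordinate of $(T_x+R_x)(e)$. By Step 3, it is $C/n$-Lipschitz for $d$ on $\mathcal G$. Following the extension argument of \citet{combes}, define it for all $x$ as $\inf_{y\in\mathcal G}\{\Phi(y)+Cd(x,y)/n\}$. This extension is universally measurable and bounded by a constant, and it has the same Lipschitz constant.

Fix $i$ and all entries $x_{-i}$ other than $x_i$. Suppose that some $y\in\mathcal G$ has $y_{-i}=x_{-i}$. Let $\chi$ be the relevant coordinate of $\omega_ye_y-\delta_y$, so that $\|\chi\|_\infty\le C$ and $\|\chi\|_2\le Cr_n$. For $x\in\mathcal G$, \eqref{s:dxy}--\eqref{s:Rxy} give
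\[
\Phi(x)-\{\Phi(y)-\chi(y_i)/n\}=\chi(x_i)/n+O(K/n^2).
\]
For $x\notin\mathcal G$, the left side is $O(1/n)$. The quantity in braces does not depend on $x_i$, so
\[
\Var(\Phi\mid x_{-i})\le Cn^{-2}\{r_n^2+\PP(\mathcal G^c\mid x_{-i})\}.
\]
If no such $y$ exists, the conditional probability is one and the bound follows from the Lipschitz property.

The Doob martingale of $\sqrt n\,\Phi$ has increments bounded by $Cn^{-1/2}$. By Jensen's inequality, its predictable variation is at most
\[
Cr_n^2+\frac Cn\sum_{i=1}^n\PP(\mathcal G^c\mid x_1,\ldots,x_{i-1}).
\]
By Markov's inequality, the sum exceeds one with probability at most $n^{1-L}$. Thus (F6) gives, for fixed $u>0$,
\begin{equation}\label{s:freed}
\PP(\sqrt n|\Phi-\E\Phi|>u)\le2\exp\{-cu^2/(r_n^2+un^{-1/2})\}+n^{1-L}=O(n^{1-L}),
\end{equation}
where $\E\Phi$ is the mean over the design.

It remains to bound this mean. Let $\delta_{-i}$ be the least squares fit to $e$ with $x_i$ omitted. On $\mathcal G$, the deletion formula gives
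\[
\delta_x-\delta_{-i}=n^{-1}ZH_x^{-1}Z(x_i)^\top\{I_p-P_x(x_i)\}^{-1}e_x(x_i).
\]
This function has $L^2$ norm $O(\sqrt K/n)$, and its value at $x_i$ is $\Psi_x(x_i)e_x(x_i)$. Hence, on $\mathcal G$,
\[
(T_x+R_x)(e)=\E\delta_x-\frac1n\sum_i\delta_{-i}(x_i)=\frac1n\sum_i\{\E\delta_{-i}-\delta_{-i}(x_i)\}+O(\sqrt K/n).
\]
Let $\mathcal G_i$ be the event that $n^{-1}\sum_{l\ne i}Z(x_l)^\top Z(x_l)$ has smallest eigenvalue at least $1/4$. It contains $\mathcal G$ and depends only on $x_{-i}$. On $\mathcal G_i$ we have $\|\delta_{-i}\|_2\le2\|e\|_\infty$, so $\|\delta_{-i}\|_\infty\le C\sqrt K$. The $i$th summand multiplied by $1_{\mathcal G_i}$ has mean zero given $x_{-i}$. Therefore
\[
|\E\Phi|\le C\sqrt K/n+C\sqrt K\,\PP(\mathcal G^c)=o(n^{-1/2}).
\]
A union bound in \eqref{s:freed}, together with \eqref{s:TR} and \eqref{s:noise}, now gives
\begin{equation}\label{s:key}
\GG_n(\hh-h_\eta)=\sqrt n\widehat R+\oP(1).
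\end{equation}

\textit{Step 5: Proof of (ii) and (iii).}
Choose $\ell_n\to\infty$ with $\ell_n^2K\log n/n\to0$. Let $\varepsilon'$ be $\varepsilon1\{|\varepsilon|\le\ell_n\}$ minus its conditional mean given $(f,X)$. Then $\|\varepsilon-\varepsilon'\|_n=\oP(1)$. By (F3) and a union bound, $\|\EE_nZ^\top V_\eta\varepsilon'\|=\oP(1)$. The operator $\Pi_x$ is a contraction for $\|\cdot\|_n$, and the norms $\|\cdot\|_n$ and $\|\cdot\|_2$ are equivalent on $\HH_\eta$. Since $\|\delta_x\|_2\le Cr_n$, we obtain
\[
\|\hh-h_\eta\|_2+\|\hh-h_\eta\|_n=\oP(1).
\]
The functions $h_\eta-h_\infty$ are uniformly bounded. Lemma~\ref{l:pop} and (F3) show that they also tend to zero in both norms. This proves \eqref{s:cons} with $h^\circ=h_\infty$, and hence (iii).

On $\mathcal G$, $(n/K)\Psi_x=ZZ^\top/K+o(1)$ uniformly, and $ZZ^\top/K$ is bounded. Consequently
\[
\frac nK\widehat R=K^{-1}\EE_n\{ZZ^\top(e+V_\eta\varepsilon')\}+\oP(1)=K^{-1}\E(ZZ^\top e)+\oP(1),
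\]
where the second equality uses (F3) and a union bound. Lemma~\ref{l:pop} gives (ii).

\textit{Step 6: Proof of (i).}
By passing to subsequences, we may assume that $K\le n^{1/4}$ for all $n$ or that $K>n^{1/4}$ for all $n$. In the first case Theorem~\ref{t:cube} applies, and $\sqrt n\widehat R=\oP(1)$ by (ii). In the second, $h_\eta-h_\infty$ is bounded and has $L^2$ norm $O(n^{-c})$. Then (F6) and a union bound give $\GG_n(h_\eta-h_\infty)=\oP(1)$. Substituting this and \eqref{s:key} into \eqref{s:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sqrt}]
By Theorem~\ref{t:exp}, $\sqrt n(\tsan-\theta^*)$ is the sum of $-(1-\rho_n)Kn^{-1/2}\{\bar\zeta_K+\oP(1)\}$ and a term with limit $\mathcal N\{0,\Sigma(h_\infty)\}$. The sequence $\bar\zeta_K$ is bounded, and Wald intervals have length $\OP(n^{-1/2})$. This proves every statement but the last. If $K^2/n\not\to0$, apply (i) or (ii) along a subsequence on which $K/\sqrt n$ has a limit in $(0,\infty]$.
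\end{proof}

\subsection{Proof of Theorem~\ref{t:suff}}

\begin{proof}
Since $h^{\rm opt}=V\{g_0(S)-\mu\}$ belongs to $\HH_\infty$, it equals $h_\infty$. By Theorem~\ref{t:exp}, it suffices to show that $\sqrt n\widehat R=\oP(1)$. We use the reduction in Step 1 of its proof.

Put $g_K=\sum_kg_0(s_k)b_k$. Then $|g_0(S)-g_K(S_\gamma)|\le C(Dn^{-1/2}+K^{-1})$ on $\mathcal U$. As $R_x$ vanishes on $\HH_\eta$,
\[
\widehat R=R_x(V_\eta\varepsilon)+R_x[V_\eta\{g_0(S)-g_K(S_\gamma)\}].
\]
The first term is $\oP(n^{-1/2})$ by \eqref{s:noise}. By \eqref{s:weights}, the second has norm at most $C(K/n)(n^{-1/2}\EE_nD+K^{-1})=\oP(n^{-1/2})$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:log}}

\begin{proof}
Choose at least $cK$ disjoint intervals in $(s_-,s_+)$, each being the $1/K$-neighbourhood of the support of one B-spline. For $\eta\in\mathcal U_0$, each contains $S_\gamma$ with probability at most $C_1/K$, where $C_1$ does not depend on $M$. Take $C_0=16C_1$. The expected number of these intervals containing no labelled $S_{\gamma,i}$ is at least
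\[
cK(1-C_1/K)^n\ge cKe^{-2C_1n/K}\ge cKn^{-1/8}\ge2n^{3/4}.
\]
Changing one observation changes the number by at most one. By the bounded differences inequality, it is below $n^{3/4}$ with probability at most $\exp(-2\sqrt n)$. We may therefore take a union bound over $\mathcal U_0$.

Also $\max_{i\le n}|\widehat S_i-S_{\widetilde\gamma,i}|\le n^{-10}\max_{i\le n}D_i=\oP(1/K)$, where $\widetilde\gamma$ comes from the nearest net point. Thus, with probability tending to one, at least $n^{3/4}$ B-splines with disjoint supports vanish at every labelled $\widehat S_i$.

Given the labelled sample, an unlabelled index falls in the interior of one of these supports with probability at least $cn^{3/4}/K\ge cn^{-1/4}$. Since $N\ge cn$, one of these B-splines satisfies $\EE_Nb_k(\widehat S)>0$ with probability tending to one. Adding any multiple of $\widehat Vb_k(\widehat S)$ to $\hh$ leaves the least squares criterion unchanged. It moves \eqref{eq:san} by the same multiple of $(1-\rho_n)\widehat J^{-1}\EE_N\{\Xt b_k(\widehat S)\}$. This vector is nonzero because the first entry of $\Xt$ is one.
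\end{proof}

\subsection{Proof of Proposition~\ref{p:bias}}

\begin{proof}
With $W=Y-f$, we have $\E(W\mid f)=0$, $\E(XW\mid f)=\vartheta q(f)/p_0(f)$ and $\E(XW)=0$. As in the proof of Proposition~\ref{p:cube}, Assumption~\ref{a:glm} holds and
\[
\gamma^*=(0,1,0)^\top,\quad S=f,\quad\mu=1/2+X/24,\quad J=jI_2,\quad\varphi-h_\infty=VW .
\]
Since $\|V\|$ is constant, $\zeta(s)=\E(VW\mid S=s)=[0,\vartheta q(s)/\{jp_0(s)\}]^\top$. The choice of $c_0$ gives
\[
\int_0^1\frac{q(s)}{p_0(s)}\,ds=\int_0^1s(1-s)\Bigl\{\frac1{p_0(s)}-c_0\Bigr\}^2ds>0 .
\]
This proves the assertions about $\vartheta$.

Assumption~\ref{a:reg}(i) is immediate. Let $\widetilde p_x$ be the density of $U=\logit f$ given $X=x$. Its logarithm is Lipschitz on $\mathbb R$. Put $u_x(s)=(\logit s-\gamma_0-\gamma_2x)/\gamma_1$. Given $X=x$, the density of $S_\gamma$ is $\widetilde p_x\{u_x(s)\}/\{\gamma_1s(1-s)\}$. For $\|\gamma-\gamma^*\|\le n^{-1/2}\log n$ and $|\logit s|\le3\log n$, this equals $p_x(s)\{1+o(1)\}$ uniformly. The remaining values of $s$ have both length and probability $O(n^{-2})$. This proves (ii).

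Each $\E(\xi\mid f,X)$ in (iii) is Lipschitz in $f$, and so is $\E(\xi\mid f)$. Given $S_\gamma$, the pair $(U,X)$ takes the two values $\{u_x(S_\gamma),x\}$ with probabilities proportional to $\widetilde p_x\{u_x(S_\gamma)\}$. Since $u_x(S_\gamma)=U+\gamma_2(X-x)/\gamma_1$, we have $|\E(\xi\mid S_\gamma)-\E(\xi\mid S)|\le C|\gamma_2|$. Thus (iii) holds with $\nu=1$.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{l:local}]
\textit{Step 1: A maximal inequality.}
Let $\xi_t$, $\|t\|\le M$, take values in a Euclidean space of any dimension. Suppose that $\|\xi_t-\xi_{t'}\|_m\le\mathcal L\|t-t'\|$ for a random variable $\mathcal L$. Then
\begin{equation}\label{s:max}
\E\sup_{\|t-t'\|\le\delta}\|\GG_m(\xi_t-\xi_{t'})\|\le C\delta^{1/2}\E\mathcal L .
\end{equation}
To prove this, symmetrize and condition on the data. By (F3), the norms of the increments of the Rademacher process are sub-Gaussian with scale $C\mathcal L\|t-t'\|$. Chaining over the fixed-dimensional ball \citep[\S2.2]{vw} uses only this bound and the triangle inequality. It bounds the conditional expectation by $C\mathcal L\int_0^\delta\{\log(6M/u)\}^{1/2}du\le C\mathcal L\delta^{1/2}$.

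\textit{Step 2: Proof of (b) and (c).}
By \eqref{s:Z}, $\|H_t\|_{\op}\le C$. The Cauchy--Schwarz inequality then shows that $H_t$, in operator norm, and $\E Z_t^\top\varphi_t$ are bounded and $C\kappa_n$-Lipschitz in $t$. By \eqref{s:star}, so is $a_t=H_t^{-1}\E Z_t^\top\varphi_t$. Note that $h_t=Z_ta_t$.

The function $Z_t^\top Z_t$ is bounded by $CKF^2$ and is $C\sqrt K\kappa_nF^2$-Lipschitz in $t$. A variance bound at $t=0$ and \eqref{s:max} give
\begin{equation}\label{s:gram}
\E\sup_t\|\EE_mZ_t^\top Z_t-H_t\|\le CK/\sqrt n\to0,\qquad\E\sup_t\|\GG_mZ_t\|\le C\sqrt K .
\end{equation}
Put $e_t=\varphi_t-h_t$ and $\mathcal L_m=C(\|F\|_m+\sup_t\|\EE_mZ_t^\top Z_t\|_{\op}^{1/2})$, attaching latent values of $F$ to the unlabelled units. Then $\E\mathcal L_m\le C$. Writing $h_t-h_{t'}=(Z_t-Z_{t'})a_t+Z_{t'}(a_t-a_{t'})$ gives
\[
\|h_t-h_{t'}\|_m\le\kappa_n\mathcal L_m\|t-t'\|,\qquad\|e_t-e_{t'}\|_n\le\kappa_n\mathcal L_n\|t-t'\|,\qquad\|e_t\|_n\le\mathcal L_n .
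\]
The same bounds hold in $\|\cdot\|_2$ with a constant in place of $\mathcal L_m$. This proves (b), and \eqref{s:max} gives (c).

\textit{Step 3: Proof of (a).}
Pointwise, $\|e_t\|\le C\sqrt KF$ and $\|e_t-e_{t'}\|\le C\sqrt K\kappa_nF\|t-t'\|$. Let $\ell=n^{1/12}$ and $\epsilon_n=\|F^21\{F>\ell\}\|_2$, so that $\epsilon_n\to0$. Use Step 2 on $\{F\le\ell\}$ and the pointwise bounds on its complement. This gives
\[
\|Fe_t\|_n\le\mathcal L',\qquad\|F(e_t-e_{t'})\|_n\le\kappa_n\mathcal L'\|t-t'\|,
\]
where $\mathcal L'=\ell\mathcal L_n+C\sqrt K\|F^21\{F>\ell\}\|_n$. Both $\E\mathcal L'$ and $\|Fe_0\|_2$ are at most $C(\ell+\sqrt K\epsilon_n)$.

By \eqref{s:Z}, $Z_t^\top e_t$ is $C\sqrt K\kappa_n\mathcal L'$-Lipschitz in $\|\cdot\|_n$. It has mean zero for every $t$. A variance bound at $t=0$ and \eqref{s:max} yield
\[
\sqrt K\,\E\sup_t\|\EE_nZ_t^\top e_t\|\le\frac{CK}{\sqrt n}(\ell+\sqrt K\epsilon_n)\le C(n^{-1/12}+\kappa_n\epsilon_n)\to0 .
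\]
By \eqref{s:star} and \eqref{s:gram}, the matrices $\EE_nZ_t^\top Z_t$ have uniformly bounded inverses with probability tending to one. At $t=\widehat t$,
\[
\hh-h_t=Z_t(\EE_nZ_t^\top Z_t)^{-1}\EE_nZ_t^\top e_t,
\]
and the coefficient vector of $Z_t$ is $\oP(K^{-1/2})$. Part (a) now follows from \eqref{s:gram}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:geom}]
\textit{Step 1: Proof of (a).}
Let $g=\beta^\top b$. On each knot interval, $g$ is a polynomial of degree at most $r$. By Markov's polynomial inequality, $|g|$ is at least half its maximum over that interval on a subinterval of length $c/K$. This length exceeds $1/n$. Assumption~\ref{a:reg}(ii) and (F1) therefore give $\|g(S_\gamma)\|_2^2\ge c\|\beta\|^2/K$. Taking $g=b_k$ gives $\pi_k\ge c/K$.

For $1<k<K$, the function $b_k$ vanishes at both endpoints, so $\pi_k\le C/K$. Also $\pi_1\le\PP(S_\gamma=s_-)+C/K$ and $g(s_-)=\beta_1$, and likewise at $s_+$. Together with $g^2\le\sum_k\beta_k^2b_k$, these bounds show that $\|g(S_\gamma)\|_2^2\asymp\sum_k\pi_k\beta_k^2$.

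The upper bound for $\|h\|_2$ is now immediate. For the lower bound, put $\xi=a\mu_\theta+g(S_\gamma)$ and $\alpha'=\Lambda^{-1}\alpha$. The first two coordinates of $\Lambda^{-1}h$ give
\[
\|\alpha_1'+\xi\|_2+\|\alpha_2'+X_1\xi\|_2\le C\|h\|_2 .
\]
As $X_1$ is bounded, $\|\alpha_2'-\alpha_1'X_1\|_2\le C\|h\|_2$. Nonsingularity of $J$ implies $\Var(X_1)>0$. Hence $|\alpha_1'|$, $\|\xi\|_2$ and $\|\alpha\|$ are, in turn, at most $C\|h\|_2$. By Assumption~\ref{a:reg}(i) and (iii),
\[
\|\xi\|_2\ge|a|\,\|\mu_\theta-\E(\mu_\theta\mid S_\gamma)\|_2\ge c|a| .
\]
Thus $|a|$ and $\|g(S_\gamma)\|_2$ are also at most $C\|h\|_2$, which proves the norm equivalence. It implies $\|h\|_\infty\le C\sqrt K\|h\|_2$, and hence the bound on $Z$.

\textit{Step 2: Proof of (b).}
We adapt the banded-inverse proof of sup-norm stability for spline projections; see \citet{dms} and \citet{huang}. Let $h$ be the function in (b), with coefficients $(\alpha,a,\beta)$, and let $\|\xi\|_\infty=1$. Regularity gives $\|h\|_2\le C$, so $\|\alpha\|+|a|\le C$ by (a).

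The function $h$ satisfies $\E'(Z^\top h)=\E''(Z^\top\xi)$. Testing against $V_\eta b_k(S_\gamma)$ gives $|(\Gamma\beta)_k|\le C\pi_k$, where $\Gamma=\E'\{\|V_\eta\|^2b(S_\gamma)b(S_\gamma)^\top\}$. By (a) and regularity, the banded matrix with entries $\Gamma_{jk}(\pi_j\pi_k)^{-1/2}$ has spectrum in $[c,C]$. Thus (F2) gives
\begin{equation}\label{s:demko}
|(\Gamma^{-1})_{jk}|\le C\lambda^{|j-k|}(\pi_j\pi_k)^{-1/2}.
\end{equation}
It follows that $|\beta_1|\le C\sum_k\lambda^{k-1}(\pi_k/\pi_1)^{1/2}\le C(1+\lambda^{K-1}\sqrt K)\le C$, and similarly $|\beta_K|\le C$.

For $1<k<K$, move these two coefficients to the right side of the $k$th equation, which remains $O(1/K)$. Apply (F2) to the principal submatrix on these indices, where $\pi_k\asymp1/K$. This gives $\max_k|\beta_k|\le C$, and hence $\|h\|_\infty\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pop}]
Write $\xi\approx\xi'$ if $\|\xi-\xi'\|_2\le CK^{-c}$ uniformly on $\mathcal U$. Let $\mathcal C$ be the class of bounded functions on $[s_-,s_+]$ that are $\nu$-H\"older on the open interval. Put $w=\|V\|^2$, which is bounded above and away from zero.

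\textit{Step 1: Two approximation properties.}
For each $g\in\mathcal C$,
\begin{equation}\label{s:app}
g(S)\approx g(S_\gamma)\approx\sum_kg(s_k)b_k(S_\gamma).
\end{equation}
For the first relation, $\PP(|S_\gamma-S|>n^{-1/4})=O(n^{-1})$ because $\E D^4<\infty$. Otherwise the difference is $O(n^{-\nu/4})$, unless exactly one of the two indices is an endpoint. In that case the other lies in the open interval within $n^{-1/4}$ of an endpoint, which has probability $O(n^{-1/4})$. For the second relation, the error is zero at the endpoints and $O(K^{-\nu})$ outside the two extreme knot intervals. The remaining set has probability $O(1/K)$.

Now let $\xi$ be a finite sum of terms $g(S)\xi_0$, with $g\in\mathcal C$ and $\xi_0$ as in Assumption~\ref{a:reg}(iii). Then $\E(\xi\mid S)=g_\xi(S)$ for some $g_\xi\in\mathcal C$. As $\E(\xi_0^2\mid f,X)$ is bounded, \eqref{s:app} gives $g(S)\xi_0\approx g(S_\gamma)\xi_0$. Conditioning on $S_\gamma$ and using Assumption~\ref{a:reg}(iii) yields
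\begin{equation}\label{s:ce}
\E(\xi\mid S_\gamma)\approx g_\xi(S)\approx g_\xi(S_\gamma).
\end{equation}

\textit{Step 2: Convergence of $h_\eta$.}
Write $h_\infty=\alpha_\infty+V\{a_\infty\mu+g_\infty(S)\}$ and $e_\infty=\varphi-h_\infty$. Orthogonality gives $\E(V^\top e_\infty\mid S)=0$, that is,
\[
g_\infty(S)=\E\{w(Y-\mu-a_\infty\mu)-V^\top\alpha_\infty\mid S\}/\E(w\mid S).
\]
Thus $g_\infty\in\mathcal C$ and $h_\infty$ is bounded. Relation \eqref{s:ce} applies to $w$, to $V^\top e_\infty$ and to the coordinates of $VV^\top e_\infty$. In particular, the coordinates of $\zeta$ lie in $\mathcal C$.

By \eqref{s:app}, $\Pi_\eta h_\infty\approx h_\infty$. Let $h=\alpha+V_\eta\{a\mu_\theta+g(S_\gamma)\}\in\HH_\eta$ have unit norm. Then $|a|+\|g(S_\gamma)\|_2\le C$ by Lemma~\ref{l:geom}(a). Since $e_\infty$ is orthogonal to constants and to $V\mu$, \eqref{s:ce} gives
\[
\E(h^\top e_\infty)=\E\{g(S_\gamma)\E(V^\top e_\infty\mid S_\gamma)\}+O(n^{-1/2})=O(K^{-c}).
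\]
Hence $\Pi_\eta e_\infty\approx0$, and $h_\eta=\Pi_\eta(\varphi_\eta-\varphi)+\Pi_\eta e_\infty+\Pi_\eta h_\infty\approx h_\infty$.

\textit{Step 3: The bias coefficient.}
Abbreviate $b=b(S_\gamma)$ and $w_\eta=\|V_\eta\|^2$, and let $\Gamma=\E(w_\eta bb^\top)$. The matrix $ZZ^\top$ does not depend on the choice of orthonormal basis, so we may take $V_\eta b^\top\Gamma^{-1/2}$ as the first $K$ columns of $Z$. The other $p+1$ columns contribute $O(1)$ to $\E\{ZZ^\top(\varphi_\eta-h_\eta)\}$, because $\E(\varphi_\eta-h_\eta\mid f,X)$ is bounded by Lemma~\ref{l:geom}(b). Also $b^\top\Gamma^{-1}b\le CK$. By Step 2 and \eqref{s:ce},
\begin{align*}
K^{-1}\E\{ZZ^\top(\varphi_\eta-h_\eta)\}
&=K^{-1}\E\{(b^\top\Gamma^{-1}b)VV^\top e_\infty\}+o(1)\\
&=K^{-1}\E\{(b^\top\Gamma^{-1}b)w_\eta\zeta(S_\gamma)\}+o(1).
\end{align*}
Since $\sum_j(\Gamma^{-1})_{jk}\Gamma_{jk}=1$ for each $k$, the last main term differs from $\bar\zeta_K$ by
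\[
K^{-1}\sum_{|j-k|\le r}(\Gamma^{-1})_{jk}\E[w_\eta b_jb_k\{\zeta(S_\gamma)-\zeta(s_k)\}].
\]
By \eqref{s:demko}, $|(\Gamma^{-1})_{jk}|\le CK$. For $1<k<K$ the expectation is $O(K^{-1-\nu})$. For $k\in\{1,K\}$ the integrand vanishes when $S_\gamma$ is an endpoint, so the expectation is $O(K^{-1})$. The display is therefore $O(K^{-\nu}+K^{-1})=o(1)$.
\end{proof}

\end{document}
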